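# On Semidefinite and Hyperbolic Feasibility Cones: When the Dual Is Given by Polynomial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belloni and Freund showed that the dual of a regular second-order feasibility cone is cut out by one quadratic and one linear inequality. We determine which semidefinite feasibility cones, and more generally which hyperbolicity cones, have a dual cut out by finitely many simultaneous polynomial inequalities, without auxiliary variables. This happens if and only if the linear spans of the faces of the cone form a constructible set, that is, if and only if they can be recognized by polynomial equality tests alone.

We draw four consequences. Among regular hyperbolicity cones of dimension at least three whose extreme rays fill an open piece of the boundary, only second-order cones have such a dual. The only regular hyperbolicity cones all of whose sections have such duals are the polyhedral and second-order cones. No such dual description exists for a generic strictly feasible linear matrix inequality of order $m$ in $n$ variables when $3\le n<m(m+1)/2$. Finally, the $m\times m$ matrices of factor width at most $j$ have no such description when $3\le j<m$.

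## 1 Introduction and Main Results

We write $K^*$ for the dual of a convex cone $K$, and $\mathbb S^m$ for the real symmetric matrices of order $m$. A closed convex cone is *regular* if it has interior points and contains no line. A *second-order cone* is the image of $\{y:\|(y_1,\dots,y_{n-1})\|\le y_n\}$ under an invertible linear map.

A set is *basic* if it equals $\{z:f_1(z)\ge0,\dots,f_N(z)\ge0\}$ for some real polynomials $f_i$. It is *constructible* if it is a finite Boolean combination of zero sets of real polynomials. We identify a linear subspace with its orthogonal projection matrix, so that these terms apply to sets of subspaces.

A form $p$ of degree $d$ on $\mathbb R^n$ is *hyperbolic* with respect to $e$ if $p(e)\neq0$ and $t\mapsto p(y+te)$ has only real roots for every $y$. We normalize $p(e)=1$. Our object of study is the closed convex cone

$$\mathcal F:=\{y\in\mathbb R^n: p(y+te)\ne0\text{ for all }t>0\},$$

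called the *hyperbolicity cone* of $p$; see Renegar [17]. The main example is the semidefinite feasibility cone $\{y:\sum_i y_iA_i\succeq0\}$ of a strictly feasible linear matrix inequality, for which $p$ is the determinant.

**Assumption 1** *$\mathcal F$ is a regular hyperbolicity cone.*

Belloni and Freund [2] treated the cone $\{y:\|My\|\le g^Ty\}$. When it is regular, they showed that its dual is described by $z^T(M^TM-gg^T)^{-1}z\le0$ and one linear inequality. In particular the dual is basic. For a general semidefinite feasibility cone, the usual description of $\mathcal F^*$ uses an auxiliary matrix variable. Eliminating that variable is only guaranteed to produce a finite *union* of basic sets. We ask when a single system of inequalities suffices.

Call a subspace *facial* if it is the linear span of a face of $\mathcal F$. Our main result is:

**Theorem 1** *Under Assumption 1, $\mathcal F^*$ is basic if and only if the set of facial subspaces of $\mathcal F$ is constructible.*

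Remark 2 removes the regularity assumption, so that the theorem covers every semidefinite feasibility cone.

**Remark 1 Geometry of the condition.** *For the cone of [2], the facial subspaces are $\{0\}$, $\mathbb R^n$, and the lines on which $y^T(M^TM-gg^T)y=0$. For a polyhedral cone there are finitely many. The condition also holds whenever a compact group of linear symmetries has finitely many orbits on the faces, because such orbits are real algebraic sets. It fails for the cone over a half-disc, whose extreme rays trace only half of a circle. Hyperbolicity cannot be dropped from Theorem 1: the dual of the half-disc cone also fails the condition, although its own dual is basic.*

**Corollary 1** *If $\mathcal F^*$ is basic, then so is the dual of every face of $\mathcal F$, taken in the span of that face.*

We use Theorem 1 to settle several natural families. Recall from [4] that a symmetric matrix has *factor width at most $j$* if it is a sum of positive semidefinite matrices, each supported on a $j\times j$ principal block.

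**Theorem 2** *In (i) and (ii), let $\mathcal F$ satisfy Assumption 1.*

*(i) Suppose that $n\ge3$ and the extreme rays of $\mathcal F$ cover a nonempty relatively open subset of $\partial\mathcal F$. Then $\mathcal F^*$ is basic if and only if $\mathcal F$ is a second-order cone.*

*(ii) The section $\mathcal F\cap W$ has a basic dual for every subspace $W$ meeting $\operatorname{int}\mathcal F$ if and only if $\mathcal F$ is polyhedral or a second-order cone.*

*(iii) Let $3\le n<m(m+1)/2$. Suppose that the upper triangular entries of $A_1,\dots,A_n\in\mathbb S^m$ are algebraically independent over $\mathbb Q$, and that some linear combination of the $A_i$ is positive definite. Then the dual of $\{y:\sum_i y_iA_i\succeq0\}$ is not basic.*

*(iv) For $3\le j<m$, the cone of matrices in $\mathbb S^m$ of factor width at most $j$ is not basic.*

Part (i) is a converse to the representation theorem of [2]. It applies as soon as a compact cross-section of $\mathcal F$ has one positively curved boundary patch. Part (iii) covers almost all strictly feasible data. Its range is sharp, since the cone is polyhedral for $n\le2$ and is isomorphic to the positive semidefinite cone for $n=m(m+1)/2$.

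Saunderson, Parrilo and Willsky [18] asked which spectrahedra have spectrahedral polars, and Kobert and Scheiderer [10] found further families with this property. Laurent, Mascarin and Telen [12] proved that the elliptope of a graph is a spectrahedron exactly when the graph is chordal. They also showed that in every other case its algebraic boundary meets its interior. The algebraic geometry of dual hyperbolicity cones was developed by Sinn [19] and by Plaumann, Sinn and Weis [16]. We know of no earlier characterization of basic duals in terms of the primal cone.

Hyperbolicity cones are basic. Hence our negative results also exclude descriptions of the dual by a linear matrix inequality of any size, or by a hyperbolic polynomial of any degree. In the positive direction we prove only that $\mathcal F^*$ is basic, with no bound on degrees. For the question of [18], Theorem 1 therefore gives a necessary condition only.

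Section 2 restates constructibility in terms of ordered fields. Section 3 proves Theorem 1, apart from a simultaneous separation result that is proved in Section 4. Section 5 proves Theorem 2.

## 2 Faces over Ordered Fields

### 2.1 Rational Formulas for Faces

Let $\mu(y)$ be the multiplicity of $t=0$ as a root of $p(y+te)$. By regularity, $\mu(y)<d$ when $y\ne0$. For $y\ne0$ with $\mu(y)\ge1$, put $r:=\partial_e^{\mu(y)-1}p$, so that $r(y)=0\ne\partial_er(y)$, and define

$$\nu(y):=\frac{\nabla r(y)}{\partial_er(y)},\qquad L(y):=\{v\in\nu(y)^\perp: v^T\nabla^2r(y)w=0\text{ for all }w\in\nu(y)^\perp\}.$$

If $\mu(y)=0$, put $L(y):=\mathbb R^n$. For a subspace $L$, let $p_L$ be the first nonzero polynomial among the restrictions of $p,\partial_ep,\partial_e^2p,\dots$ to $L$. None of these definitions involves an inequality.

We use the theorem of Helton and Vinnikov [7], in the form given in [13]. For any $y,v\in\mathbb R^n$ there are $Y,V\in\mathbb S^d$ with

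$$p(se+ay+tv)=\det(sI+aY+tV). \tag{1}$$

Thus $\mu(y)=\dim\ker Y$, and $ay+tv\in\mathcal F$ if and only if $aY+tV\succeq0$.

The next proposition is close to results in [14, 16, 17, 19]. It will be important that part (i) does not require $y\in\mathcal F$.

**Proposition 1** *Let $y\ne0$.*

*(i) If $\mu(y)\ge1$, then $\nu(y)\in\mathcal F^*$ and $\mathcal F\cap\nu(y)^\perp\subset L(y)$.*

*(ii) If $y\in\mathcal F$, then $L:=L(y)$ is the span of the smallest face containing $y$. The polynomial $p_L$ is hyperbolic with respect to $y$, and its hyperbolicity cone is $\mathcal F\cap L$.*

**Proof:** (i) By Rolle's theorem, $r$ is hyperbolic with respect to $e$ and its hyperbolicity cone contains $\mathcal F$. Let $v\in\mathcal F$, and let $y'$ satisfy $r(y')=0\neq\partial_er(y')$. Apply (1) to $r/r(e)$, $y'$ and $v$, and let $\xi$ be a unit null vector of $Y$. Then

$$\partial_vr(y')/\partial_er(y')=\xi^TV\xi\ge0 .$$

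Taking $y'=y$ shows that $\nu(y)\in\mathcal F^*$.

If also $\nu(y)^Tv=0$, then $y$ is a local minimizer of $\partial_vr/\partial_er$ on $\{r=0\}$, with value zero. This hypersurface is smooth at $y$, with tangent space $\nu(y)^\perp$. Differentiating along any $w\in\nu(y)^\perp$ gives $v^T\nabla^2r(y)w=0$.

(ii) The case $\mu:=\mu(y)=0$ is immediate from (1), so let $\mu\ge1$. Given $v$, write the matrices of (1) in an orthonormal basis for which

$$Y=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad V=\begin{bmatrix}V_1&B\\B^T&C\end{bmatrix},$$

with $D$ positive diagonal of order $d-\mu\ge1$. The quantity $r(y+tv)/(\mu-1)!$ is the sum of the principal minors of order $d-\mu+1$ of $Y+tV$. Its coefficient of $t$ is $\det D\cdot\operatorname{tr}C$. When $\operatorname{tr}C=0$, its coefficient of $t^2$ is

$$-\det D\,\Big(\operatorname{tr}(B^TD^{-1}B)+\tfrac12\operatorname{tr}(D^{-1})\operatorname{tr}(C^2)\Big).$$

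The first term comes from minors that use all indices of $D$, and the second from minors that omit one.

Hence $\nabla^2r(y)$ is negative semidefinite on $\nu(y)^\perp$, and $v\in L(y)$ if and only if $B=0$ and $C=0$. This is equivalent to $y\pm\varepsilon v\in\mathcal F$ for some $\varepsilon>0$, which proves the first claim. For $v\in L$ we now have $p(se+ay+tv)=s^\mu\det(sI+aD+tV_1)$. Therefore $p_L(ay+tv)=\mu!\det(aD+tV_1)$, and the second claim follows. ■

### 2.2 Constructibility and Orderings

The fields $k$ considered below contain $\mathbb R$. For an ordering $\alpha$ of $k$, let $k_\alpha$ be the real closure. A statement holds *at $\alpha$* if it holds over $k_\alpha$, where $\mathcal F$ and $\mathcal F^*$ are given by their defining formulas. We keep the same letter for a subspace after extending its scalars.

The facial subspaces form a semialgebraic set, since they are the spaces $\{v:y\pm\varepsilon v\in\mathcal F\text{ for some }\varepsilon>0\}$ with $y\in\mathcal F$. So "facial at $\alpha$" is meaningful. By the Tarski–Seidenberg principle, Proposition 1 holds at every ordering, and first-order statements are unaffected by passing to an ordered extension of $(k,\alpha)$. For $y\in k^n$, the objects $\nu(y)$ and $L(y)$ are defined over $k$ and do not depend on an ordering. The same is true of $p_L$ for $L\subset k^n$.

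We use three standard facts from [3].

- **(O1)** If $k'/k$ is finite, the extensions of $\alpha$ to $k'$ correspond bijectively to the $k$-embeddings $k'\to k_\alpha$. Their number has the parity of $[k':k]$.
- **(O2)** Given a nonempty open semialgebraic set $U\subset k_\alpha^j$, the ordering $\alpha$ extends to $k(t_1,\dots,t_j)$ in such a way that $t\in U$.
- **(O3)** Let $Z$ be an irreducible real algebraic set, and let $\xi$ be its vector of coordinate functions, with entries in $\mathbb R(Z)$. A semialgebraic subset of $Z$ is Zariski dense if and only if it contains $\xi$ at some ordering of $\mathbb R(Z)$.

**Proposition 2** *The set $S$ of facial subspaces is constructible if and only if the following holds:*

**(C)** *For every field $k$, a subspace of $k^n$ that is facial at one ordering of $k$ is facial at all orderings of $k$.*

**Proof:** The projection matrix of a subspace of $k^n$ has entries in $k$. If $S$ is constructible, membership in $S$ depends only on equations among those entries. This gives (C).

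Conversely, assume (C). We show by Noetherian induction that $S\cap Z$ is constructible for every real algebraic set $Z$ of matrices. We may take $Z$ irreducible. By (C), its coordinate vector $\xi$ belongs to $S$ at all orderings or at none. By (O3), one of $S\cap Z$ and $Z\setminus S$ lies in a proper algebraic subset $Z'$. Since $S\cap Z'$ is constructible by induction, so is $S\cap Z$. ■

From now on we fix a real vector $c\in\operatorname{int}\mathcal F^*$.

## 3 Proof of Theorem 1

### 3.1 A Basic Dual Forces Constructibility

**Proposition 3** *If $\mathcal F^*$ is basic, then (C) holds.*

**Proof:** Write $\mathcal F^*=\{z:f_i(z)\ge0\text{ for all }i\}$. Let $L\subset k^n$ be facial at $\alpha$, and let $\beta$ be another ordering. We use induction on $\dim L$, for all fields at once. The cases $L=\{0\}$ and $L=k^n$ are trivial, so we exclude them.

By (O2) we can extend $k$ and both orderings so that some $y\in k^n$ lies in the relative interior of $\mathcal F\cap L$ at $\alpha$. Then $L=L(y)$. Put $z:=\nu(y)$. By Proposition 1(i), $z\in\mathcal F^*$ at both orderings, and at $\beta$ the face $\mathcal F\cap z^\perp$ has a span $L'\subset L$. If $L'=L$, we are done. We suppose that $\dim L'<\dim L$ and derive a contradiction.

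*Step 1: we may assume that $L'$ is defined over $k$.* Let $k'\subset k_\beta$ be the finite extension of $k$ generated by the entries of the projection matrix of $L'$. Every $k$-embedding $\iota:k'\to k_\beta$ induces an ordering of $k'$. By the induction hypothesis, $\iota(L')$ is therefore facial over $k_\beta$.

The subspace $\iota(L')$ is also orthogonal to $z=\iota(z)$. So the face that spans it lies in $\mathcal F\cap z^\perp$, which gives $\iota(L')\subset L'$. Equality of dimensions yields $\iota(L')=L'$, and so $\iota$ is the inclusion.

By (O1), $[k':k]$ is odd, and hence $\alpha$ extends to $k'$. Replace $k$ by $k'$. By induction, $L'$ is now facial at $\alpha$ as well.

*Step 2: there is $u\in k^n$ with $u\perp L'$ such that $u\in\mathcal F^*$ and $u^Ty>0$ at $\alpha$.* If $L'=\{0\}$, take $u:=c$. Otherwise, enlarge $k$ by (O2) to obtain $y'$ in the relative interior of $\mathcal F\cap L'$ at $\alpha$, and take $u:=\nu(y')$. At $\alpha$, Proposition 1 gives $\mathcal F\cap u^\perp=\mathcal F\cap L'$. This face does not contain $y$.

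*Step 3: the contradiction.* At $\beta$, define

$$\varphi(\varepsilon):=\max\big\{0,\ -\min\{(z+\varepsilon u)^Tv: v\in\mathcal F,\ c^Tv=1\}\big\}.$$

Since $z\in\mathcal F^*$ and $u$ vanishes on $\mathcal F\cap z^\perp$, we have $\varphi(\varepsilon)/\varepsilon\to0$ as $\varepsilon\to0$. Over $\mathbb R$ this implication follows from compactness of the cross-section. It is a first-order statement, so it also holds over $k_\beta$.

By the Łojasiewicz inequality, which is valid over real closed fields [3, Section 2.6], there is an odd $N$ with $\varphi(s^N)\le s^{N+1}$ for all sufficiently small $|s|$. Thus at $\beta$ the curve

$$z(s):=z+s^Nu+s^{N+1}c$$

lies in $\mathcal F^*$ for all small $s$ of either sign.

At $\alpha$, the curve lies in $\mathcal F^*$ for $s>0$. It lies outside $\mathcal F^*$ for small $s<0$, because then $z(s)^Ty=s^N(u^Ty+s\,c^Ty)<0$. So one of the polynomials $f_i(z(s))\in k[s]$ is nonzero and vanishes to odd order at $s=0$. That polynomial changes sign at $\beta$ too, which is a contradiction. ■

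### 3.2 Constructibility Forces a Basic Dual

By a *fan* of $k$ we mean four distinct orderings such that every nonzero element of $k$ is negative at an even number of them. We use the following criterion.

**Theorem 3** *(Bröcker [5]; see also [1, 15]) A closed semialgebraic set $S\subset\mathbb R^n$ is basic provided that there is no field $k$, point $z\in k^n$ and fan of $k$ such that $z\in S$ at exactly three of the four orderings.*

Our plan is to find a certificate of $z\notin\mathcal F^*$ that lies in $\mathcal F$ at all four orderings. We first enlarge the field.

Call $k$ a *2-field* if it has no proper finite extension of odd degree. By Sylow's theorem, its finite Galois groups are 2-groups. Consequently every finite extension $k'$ is again a 2-field, and if $k'\ne k$, then $k'$ is quadratic over a subfield containing $k$.

**Proposition 4** *Every fan of $k$ extends to a fan of a 2-field containing $k$.*

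**Proof:** By Zorn's lemma, it suffices to extend the fan to a given extension $k'$ of odd degree. By Bröcker's trivialization theorem (see [11]), some valuation of $k$ is compatible with all four orderings, and they induce at most two orderings of its residue field. If they induce two, the fan condition shows that each occurs twice.

The residue characteristic is zero. Hence $[k':k]=\sum_i e_if_i$, where $e_i$ and $f_i$ are the ramification indices and residue degrees of the extensions of the valuation [6]. Choose an extension with $e_if_i$ odd. Extend each residue ordering to its residue field, using (O1).

The two value groups agree modulo 2, so we can choose elements $\pi_j\in k$ whose values form a basis of both modulo 2. By the Baer–Krull theorem [6], a compatible ordering of either field is specified by a residue ordering and arbitrary signs for the $\pi_j$. Keeping these signs, and using the extended residue orderings, extends all four orderings to $k'$.

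Every nonzero element of $k'$ is a product of an element of $k$, a square, and a unit of the valuation ring. Each factor is negative at an even number of the four orderings, and so is the product. ■

The main step is the following result, whose proof is postponed to Section 4.

**Proposition 5** *Assume (C). Let $k$ be a 2-field, let $\Sigma$ be a finite set of orderings of $k$, and let $L\subset k^n$ be facial. Let $\alpha\in\Sigma$ and $z\in k^n$, and suppose that $z$ takes a negative value on $\mathcal F\cap L$ at $\alpha$. Then there is $y\in L$, with coordinates in $k$, such that*

$$y\in\mathcal F\text{ at every ordering in }\Sigma,\qquad z^Ty<0\text{ at }\alpha. \tag{2}$$

**Proof of Theorem 1:** Necessity follows from Propositions 2 and 3.

For sufficiency, assume (C). Let $\Sigma$ be a fan of $k$, and suppose that $z\notin\mathcal F^*$ at some $\alpha\in\Sigma$. By Proposition 4 we may assume that $k$ is a 2-field. Proposition 5 with $L=k^n$ gives $y$ satisfying (2).

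Since $\Sigma$ is a fan, $z^Ty$ is negative at a second ordering in $\Sigma$. At that ordering $y\in\mathcal F$, so $z\notin\mathcal F^*$ there as well. Thus $z\in\mathcal F^*$ never holds at exactly three orderings of a fan, and Theorem 3 applies. ■

**Proof of Corollary 1:** By Proposition 1(ii), a nonzero face is a regular hyperbolicity cone in its span $L$. Its facial subspaces are the facial subspaces of $\mathcal F$ contained in $L$. Apply Theorem 1 first to $\mathcal F$ and then to the face. ■

**Remark 2 Cones that are not regular.** *A semidefinite feasibility cone is a hyperbolicity cone in its own span, as one sees by deleting the common null space of its matrices. Restricting to the span, and then factoring out the lineality space, changes the dual only by Cartesian factors of the form $\mathbb R^j$ and $\{0\}$. Neither operation affects either condition in Theorem 1. The theorem therefore holds for all semidefinite feasibility cones and all hyperbolicity cones.*

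## 4 Proof of Proposition 5

We assume (C) throughout this section, and call a point $y\in L$ with coordinates in $k$ that satisfies (2) a *separator*. We use induction on $\dim L$, for all 2-fields at once.

The case $\dim L=0$ is vacuous. If $\dim L=1$, the generator $y$ with $c^Ty=1$ is a separator by (C). So let $\dim L\ge2$, and assume the proposition in all smaller dimensions.

### 4.1 Two Constructions of Separators

The first construction takes traces. The same device is used to descend sums of squares from totally real fields; see Hillar [8].

**Lemma 1** *Let $k'/k$ be a finite extension to which every ordering in $\Sigma$ has $[k':k]$ extensions. Suppose that, at some extension $\alpha'$ of $\alpha$, a point $w\in(k')^n$ lies on the relative boundary of $\mathcal F\cap L$ and satisfies $z^Tw<0$. Then a separator exists.*

**Proof:** The subspace $L(w)\subset L$ is defined over $k'$, is facial, and has smaller dimension than $L$. By induction it contains a point $y'\in(k')^n$ that lies in $\mathcal F$ at all extensions of the orderings in $\Sigma$ and satisfies $z^Ty'<0$ at $\alpha'$. For $a\in k'$, put

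$$y:=\operatorname{Tr}_{k'/k}(a^2y')\in L .$$

At $\sigma\in\Sigma$ we have $y=\sum_\iota\iota(a)^2\iota(y')$, where $\iota$ runs over the $k$-embeddings $k'\to k_\sigma$. Each summand lies in $\mathcal F$, so $y\in\mathcal F$ at $\sigma$.

It remains to choose $a$. The map $a\mapsto z^Ty=\operatorname{Tr}_{k'/k}(a^2z^Ty')$ is a quadratic form over $k$. Over $k_\alpha$ it is equivalent to the diagonal form with entries $\iota(z^Ty')$, one of which is negative. By Sylvester's law of inertia, a diagonalization over $k$ also has an entry that is negative at $\alpha$. The corresponding basis vector is the required $a$. ■

The second construction uses hyperbolicity to produce the field $k'$.

**Lemma 2** *Let $P\subset L$ be a two-dimensional subspace defined over $k$. Suppose that $P$ meets the relative interior of $\mathcal F\cap L$ at every ordering in $\Sigma$, and that $z$ takes a negative value on $\mathcal F\cap P$ at $\alpha$. Then a separator exists.*

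**Proof:** Choose a basis $v_0,v_1$ of $P$ over $k$ with $c^Tv_0=1$ and $c^Tv_1=0$, and put $h(t):=p_L(v_0+tv_1)\in k[t]$. At each $\sigma\in\Sigma$, Proposition 1(ii) shows that $p_L$ is hyperbolic with respect to some point of $P$. That point may depend on $\sigma$. In any case, $h$ is nonzero and splits over $k_\sigma$.

At $\alpha$, the set $\{t:v_0+tv_1\in\mathcal F\}$ is a closed bounded interval. The affine function $z^T(v_0+tv_1)$ is negative somewhere on it, and hence at an endpoint $\tau$. The point $w:=v_0+\tau v_1$ lies on the relative boundary of $\mathcal F\cap L$, so $h(\tau)=0$. The minimal polynomial of $\tau$ therefore splits over every $k_\sigma$ with $\sigma\in\Sigma$. Apply Lemma 1 with $k':=k(\tau)$. ■

### 4.2 Completing the Induction

**Proof of Proposition 5:** We use a second induction, on $|\Sigma|$.

*Case 1: $\Sigma=\{\alpha\}$.* At $\alpha$ there is $y\in\mathcal F\cap L$ with $z^Ty<0$. Its coordinates lie in a finite extension $k'\subset k_\alpha$ of $k$. Choose $y$ and $k'$ with $[k':k]$ minimal.

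Suppose that $k'\neq k$. Then $k'=k''(\sqrt b)$ is quadratic over a 2-field $k''\supset k$. The element $b$ is positive in the ordering that $k''$ inherits from $k_\alpha$, so this ordering has two extensions to $k'$.

If $y$ lies on the relative boundary of $\mathcal F\cap L$, apply Lemma 1 over $k''$. Otherwise write $y=y_0+\sqrt b\,y_1$ with $y_0,y_1\in L$ defined over $k''$, and apply Lemma 2 over $k''$ to a plane containing $y_0$ and $y_1$. Either way we obtain a separator with coordinates in $k''$, contradicting minimality. Hence $k'=k$.

*Case 2: $|\Sigma|\ge2$.* We first claim that, for each nonempty proper subset $\Sigma_1\subset\Sigma$, some point of $k^n$ lies in the relative interior of $\mathcal F\cap L$ at all orderings in $\Sigma_1$.

Consider the points of $L$, with coordinates in $k$, that lie in $\mathcal F$ at all orderings in $\Sigma_1$. If they did not span $L$, some $u\in k^n$ would vanish on them but not on $L$. At any fixed ordering in $\Sigma_1$, one of $\pm u$ would take a negative value on $\mathcal F\cap L$. The proposition for $\Sigma_1$ would then give a separator on which $u$ does not vanish, which is impossible. So these points contain a basis of $L$, and the sum of that basis proves the claim.

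Let $g$ and $g'$ be given by the claim for $\Sigma\setminus\{\alpha\}$ and $\{\alpha\}$, respectively. Let $y_1$ be a separator for $\{\alpha\}$. Choose $\theta\in k$ such that, at $\alpha$, we have $\theta>0$ and $z^T(g'+\theta y_1)<0$. Any plane in $L$ defined over $k$ that contains $g$ and $g'+\theta y_1$ satisfies the hypotheses of Lemma 2. ■

## 5 Proof of Theorem 2

We use Bertini's theorem [9] in two forms. First, an irreducible complex form remains irreducible on a generic subspace of dimension at least three. Second, if $f$ maps an irreducible complex variety $Z$ to projective space, then a generic linear subspace of codimension less than $\dim f(Z)$ has irreducible preimage.

### 5.1 Curved Boundaries and Sections

**Proof of (i):** Second-order cones have basic duals. Conversely, suppose that $\mathcal F^*$ is basic. By Theorem 1, the set

$$E:=\{y\ne0:\mathbb Ry\text{ is facial}\}\subset\partial\mathcal F\cup-\partial\mathcal F$$

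is constructible. It has dimension $n-1$, and $p$ vanishes on it. So there is an irreducible factor $q$ of $p$ such that $E$ contains all real zeros of $q$ outside an algebraic set of dimension at most $n-2$.

The factor $q$ is hyperbolic with respect to $e$. For a dense set of $y$, the line $y+\mathbb Re$ therefore contains $\deg q$ distinct zeros of $q$, all belonging to $E$. This line meets each of $\partial\mathcal F$ and $-\partial\mathcal F$ exactly once. Hence $\deg q\le2$.

If $q$ were linear, a hyperplane would lie in $\mathcal F\cup-\mathcal F$. This is impossible for $n\ge3$, since the hyperplane would contain a nonzero vector of $c^\perp$.

So $\deg q=2$, and the larger root of $q(y+te)$ is the value at which the line enters $\mathcal F$. By continuity this holds for all $y$. Thus $\mathcal F$ is the hyperbolicity cone of a quadratic form. Being regular, it is a second-order cone. ■

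**Proof of (ii):** Sections through the interior of a polyhedral or second-order cone are of the same kind, so their duals are basic.

For the converse, call an irreducible factor of $p$ *essential* if it vanishes on a nonempty relatively open piece of $\partial\mathcal F$. Such a factor is irreducible over $\mathbb C$, since it has smooth real zeros. The pieces are dense in $\partial\mathcal F$, so $\mathcal F$ is the intersection of the hyperbolicity cones of the essential factors.

Suppose that $\mathcal F$ is not polyhedral. Then $n\ge3$ and some essential factor $q$ is nonlinear. Let $q'$ be any essential factor. The three-dimensional subspaces that meet $\operatorname{int}\mathcal F$ and the pieces of both factors, away from the origin, form a nonempty open set. Choose $W$ in this set so that $q|_W$ and $q'|_W$ are irreducible, and are proportional only if $q$ and $q'$ are.

Since $q|_W$ has no linear factor, its piece of the boundary of $\mathcal F\cap W$ is covered by extreme rays. By (i), $\mathcal F\cap W$ is a second-order cone. Its quadratic form divides both $q|_W$ and $q'|_W$. Hence $q$ is quadratic and is the only essential factor, so $\mathcal F$ is a second-order cone. ■

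### 5.2 Generic Data

**Proof of (iii):** Identify $\mathbb R^n$ with $W:=\operatorname{span}(A_1,\dots,A_n)$. This subspace is *generic*, meaning that it lies on no proper subvariety of the Grassmannian defined over $\mathbb Q$. We prove the claim for all generic $W$ containing a positive definite matrix, by induction on $m$. The hypothesis on $n$ forces $m\ge3$, and $\det|_W$ is irreducible by Bertini's theorem.

Choose $X\in\partial\mathcal F$ generic on the hypersurface $\det|_W=0$ over the field of definition of $W$. Such points are dense in $\partial\mathcal F$. The pair $(W,X)$ is then a generic point of the irreducible variety $\{(W,X):X\in W\setminus\{0\},\ \det X=0\}$. In particular, $\ker X$ is spanned by one vector $\xi$, with $\xi_m=1$.

The span of the smallest face containing $X$ is

$$W_\xi:=\{X'\in W:X'\xi=0\},\qquad\dim W_\xi=\max\{1,n-m\}.$$

Deleting the last row and column identifies $W_\xi$ with a subspace of $\mathbb S^{m-1}$ that contains a positive definite matrix. This subspace is generic, because $(W,X)\mapsto W_\xi$ is a dominant rational map defined over $\mathbb Q$.

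*Case 1: $n\le m+1$.* Every such $X$ spans an extreme ray. The union of the extreme rays is semialgebraic and dense in $\partial\mathcal F$, so (i) applies. If $\mathcal F^*$ were basic, a quadratic form would divide the irreducible form $\det|_W$ of degree $m\ge3$.

*Case 2: $n\ge m+3$.* Here $3\le n-m<m(m-1)/2$. By induction, the face spanning $W_\xi$ has a dual that is not basic. Apply Corollary 1.

*Case 3: $n=m+2$ and $m\ge4$.* Now let $\xi=(t_1,\dots,t_{m-1},1)$ be variable, and put $k:=\mathbb R(t)$. Near the real vector considered above, $W_\xi$ is two-dimensional and contains a positive definite element of $\mathbb S^{m-1}$. By (O2), the same holds at some ordering $\alpha$ of $k$.

The determinant on $W_\xi\subset\mathbb S^{m-1}$ is a squarefree binary form $h$ of degree $m-1$ over $k$. It splits over $k_\alpha$, and exactly two of its zero lines are facial at $\alpha$. These zero lines form the generic fibre, over $[\xi]$, of the complex variety

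$$\{([X'],[\xi]):X'\in W,\ \dim\ker X'\ge2,\ X'\xi=0\}. \tag{3}$$

Without the condition $X'\in W$, this variety is irreducible, being a bundle of determinantal hypersurfaces over $\mathbb P^{m-1}$. Its image under $([X'],[\xi])\mapsto[X']$ then has codimension three. Since $n-4\ge1$, Bertini's theorem shows that (3) is irreducible. Hence $h$ is irreducible over $k$.

Adjoin one root of $h$ to $k$. By (O1), the corresponding line is facial at exactly two of the $m-1\ge3$ extensions of $\alpha$. This violates (C).

*Case 4: $n=5$ and $m=3$.* Here $W=B^\perp$ for a nonsingular indefinite $B\in\mathbb S^3$, and $\dim W_\xi=2$ for all real $\xi\ne0$. If $B$ is indefinite on the plane $\xi^\perp$, then $W_\xi$ is facial. If $B$ is definite on that plane, then $\mathcal F\cap W_\xi=\{0\}$. Each alternative holds on a nonempty open set of $\xi$. By (O2), this violates (C). ■

### 5.3 Factor Width

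**Proof of (iv):** The cone in question is $\mathcal F^*$, where $\mathcal F\subset\mathbb S^m$ consists of the matrices whose $j\times j$ principal submatrices are all positive semidefinite. This $\mathcal F$ is a regular semidefinite feasibility cone. Its members supported on the first $j+1$ indices form a face. By Corollary 1 we may therefore assume that $m=j+1\ge4$.

Let $Z\in\mathbb S^m$ be invertible with zero diagonal, and put $X:=Z^{-1}$. Deleting row and column $i$ of $X$ leaves a singular matrix. A null vector is column $i$ of $Z$ with its $i$th entry deleted.

Let $J$ be the all-ones matrix. For $Z=I-J$ we have $X=I-J/j$, whose $j\times j$ principal submatrices are positive semidefinite of rank $j-1$. For all nearby $Z$ with zero diagonal, these submatrices stay singular and keep $j-1$ positive eigenvalues. So $X\in\mathcal F$.

If $X'$ lies in the span of the smallest face containing $X$, its principal submatrices annihilate the same null vectors. Hence $X'Z$ is diagonal, that is, $X'=DX$ with $D$ diagonal. The off-diagonal entries of $X$ are nonzero, so symmetry of $X'$ forces $D$ to be scalar. Thus the line spanned by $Z^{-1}$ is facial for a nonempty open set of $Z$.

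Now let $Z$ be near the direct sum of the matrices $I-J$ of orders $2$ and $m-2$. Then $X$ has at least two eigenvalues of each sign. By interlacing, neither $X$ nor $-X$ belongs to $\mathcal F$. So the line spanned by $Z^{-1}$ is not facial for another nonempty open set of $Z$.

By (O2), condition (C) fails over the field of rational functions in the off-diagonal entries of $Z$. By Proposition 3, $\mathcal F^*$ is not basic. ■
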